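\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand\cA{{\mathcal A}}
\newcommand\cD{{\mathcal D}}
\newcommand\cN{{\mathcal N}}
\newcommand\R{{\mathbb R}}
\newcommand\eps{\epsilon}
\newcommand\la{\langle}
\newcommand\ra{\rangle}
\newcommand\op{{\rm op}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\begin{document}

\title[Detection limits for $L^p$ CUSUM tests]{Optimal weights and detection limits for $L^p$ functionals of CUSUM processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much power can be gained by changing the weight in an $L^p$ CUSUM test, $1\le p<\infty$. For $N$ independent normal observations with known variance, no sequence of weights detects changes of standardized size $o((\log N)^{1/(2p)})$ at all locations, although the supremum functional needs only order $(\log\log N)^{1/2}$. We find the exact limit of the best worst-case power against changes at distance at least $\log N$ from the ends of the sample. The weight $(t(1-t))^{1+p/2}$ attains it, and every other optimal weight gives an asymptotically equivalent statistic. This remains true for time series with a weighted Gaussian approximation, provided that the outermost terms get negligible weight. For normal errors we also characterize, up to constants, the location dependent detection boundaries that can be reached with weights, and with $L^p$ norms of arbitrary location invariant linear transforms of the data.
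\end{abstract}

\maketitle

\section{Power of $L^p$ functionals of cumulative sum processes}

Suppose that we observe
$$
X_i=\begin{cases}\mu_0+\eps_i,&\mbox{if }1\le i\le k^*,\\ \mu_A+\eps_i,&\mbox{if }k^*<i\le N,\end{cases}
$$
where the errors $\eps_i$ are centered, and $\mu_0$, $\mu_A$ and $1\le k^*<N$ are unknown. The problem is to test
$$
H_0:\;\mu_0=\mu_A\qquad\mbox{against}\qquad H_A:\;\mu_0\ne\mu_A .
$$
The standard tests (cf.\ Cs\"org\H{o} and Horv\'ath, 1997) use the CUSUM process
$$
Z(k)=\sum_{i=1}^kX_i-\frac kN\sum_{i=1}^NX_i,\qquad Z_N(t)=N^{-1/2}Z(\lfloor (N+1)t\rfloor),\quad 0\le t<1 .
$$
Horv\'ath and Rice (2020) found the null limits of
\begin{equation}\label{stat}
\frac1{\sigma^p}\int_0^1\frac{|Z_N(t)|^p}{w(t)}\,dt
\end{equation}
for three kinds of weights: fixed weights with $\int_0^1(t(1-t))^{p/2}/w(t)\,dt<\infty$, the critical weight $(t(1-t))^{1+p/2}$, and heavier power weights on a trimmed interval (R\'enyi weights). The purpose of weighting is to gain power against early and late changes. In this note we find how far that can be carried.

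Throughout, $1\le p<\infty$ and $0<\alpha<1$ are fixed, $\sigma$ is known, and $n_k=k(N-k)/N$. By \emph{normal errors} we mean independent $N(0,\sigma^2)$ errors. More generally, we use the following approximation, which Horv\'ath and Rice derive from their Assumption 1.1 in the proof of their Lemma 2.1.

\begin{assumption}\label{as1}
There are $\sigma>0$, $\zeta<1/2$ and Brownian bridges $B_N$ such that
$$
\max_{1\le k<N}n_k^{-\zeta}\left|\sum_{i=1}^k\eps_i-\frac kN\sum_{i=1}^N\eps_i-\sigma N^{1/2}B_N(k/N)\right|=O_P(1).
$$
\end{assumption}

In terms of $U_k=Z(k)/(\sigma n_k^{1/2})$, the statistic \eqref{stat} is
$$
T_N(\nu)=\sum_{k=1}^{N-1}\nu_k|U_k|^p,\qquad \nu_k=\Big(\frac{n_k}N\Big)^{p/2}\int_{k/(N+1)}^{(k+1)/(N+1)}\frac{dt}{w(t)} .
$$
We allow every nonzero vector $\nu=\nu(N)$ of nonrandom, nonnegative coefficients. The coefficients of the critical weight are denoted by $\pi_k$. The size of a change is measured by
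$$
\rho=|\mu_0-\mu_A|\,n_{k^*}^{1/2}/\sigma .
$$
Its sign plays no role, so we take $\mu_0>\mu_A$. We write $P_{k,\rho}$ for probabilities when a change of size $\rho$ occurs at $k$, and $P_0$ for those under $H_0$.

For normal errors, the smallest size that some test detects at all locations is $(1+o(1))(2\log\log N)^{1/2}$, and $\max_k|U_k|$ attains it; see Verzelen et al.\ (2023), and Gao et al.\ (2020) for the order. Horv\'ath et al.\ (2020) and Dehling et al.\ (2024) compute the power of particular weighted supremum statistics against early changes. Weighted quadratic statistics arise as Bayes tests for small changes (Gardner, 1969). For the unweighted $p$-norm of $d$ independent normal variables, a single nonzero mean becomes detectable at size $d^{1/(2p)}$ (Ingster and Suslina, 2003; Kock and Preinerstorfer, 2023, Theorem 3.1). Our first theorem is the CUSUM analogue of this last fact, with $d$ of order $\log N$. The main results are the lower bounds that follow it, which hold for all weights at once. We know of no earlier bound of this kind.

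Let $\cN$ be a standard normal variable with density $\phi$ and distribution function $\Phi$, and let $\Phi(z_\alpha)=1-\alpha$. For standard jointly normal $\cN,\cN'$ with correlation $r$, put $R(r)=\cov(|\cN|^p,|\cN'|^p)$. Define
$$
a(p)=\int_{-\infty}^\infty R(e^{-|s|})\,ds,\qquad b(p)=E|\cN|^p,\qquad G_N^*=\frac{T_N(\pi)-2b(p)\log N}{(4a(p)\log N)^{1/2}} .
$$
Theorem 1.2 of Horv\'ath and Rice states that $G_N^*$ is asymptotically standard normal under $H_0$. (In their formula for $a(p)$, the $|xy|$ in the exponent should be read as $xy$.) We consider changes located in
$$
K_N=\{k:\;\min(k,N-k)\ge\log N\}
$$
whose sizes satisfy
\begin{equation}\label{size}
\rho_N\ge1,\qquad\frac{\rho_N^p}{(\log N)^{1/2}}\to h\in[0,\infty),\qquad\mbox{and we put}\quad\theta=\frac{2h}{p\,a(p)^{1/2}} .
\end{equation}

\begin{theorem}\label{th1}
If Assumption \ref{as1} and \eqref{size} hold and $k_N\in K_N$, then $G_N^*\stackrel{\cD}{\to}\cN+\theta$ under $P_{k_N,\rho_N}$. Hence the power of the test $\{G_N^*>z_\alpha\}$ tends to $\Phi(\theta-z_\alpha)$, uniformly on $K_N$.
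\end{theorem}

To compare this with other weights, we group the locations into blocks on a logarithmic scale:
$$
s_k=\log\frac k{N-k},\qquad I_j=\{k:\;j\le s_k<j+1\},\qquad\|\nu\|^2=\sum_{j\in\mathbb Z}\Big(\sum_{k\in I_j}\nu_k\Big)^2 .
$$
For normal errors, $\|\nu\|$ is of the order of the null standard deviation of $T_N(\nu)$. For other errors we need a mild restriction, which all three kinds of weights above satisfy.

\begin{assumption}\label{as2}
$\nu_k+\nu_{N-k}=o(\|\nu\|)$ for each fixed $k$, as $N\to\infty$.
\end{assumption}

\begin{theorem}\label{th2}
Suppose that either the errors are normal, or Assumptions \ref{as1} and \ref{as2} hold. Let $\limsup_N P_0\{T_N(\nu)>c_N\}\le\alpha$, and put
$$
\beta_N=\min_{k\in K_N}P_{k,\rho_N}\{T_N(\nu)>c_N\}.
$$
{\rm(i)} If \eqref{size} holds, then $\limsup_N\beta_N\le\Phi(\theta-z_\alpha)$.

\noindent
{\rm(ii)} If \eqref{size} holds with $h>0$ and $\beta_N\to\Phi(\theta-z_\alpha)$, then there are constants $\lambda_N>0$ such that, under $H_0$,
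$$
\frac1{\lambda_N}\Big(T_N(\nu)-b(p)\sum_k\nu_k\Big)-G_N^*=o_P(1).
$$
{\rm(iii)} If $\sum_k\nu_k=O(\|\nu\|)$ and $1\le\rho_N=o((\log N)^{1/p})$, then $\limsup_N\beta_N\le\alpha$.
\end{theorem}

So the critical weight is asymptotically maximin, and essentially no other weight is. Taking $h=0$ shows that no weight gives nontrivial worst-case power below $(\log N)^{1/(2p)}$. Part (iii) applies to the other two kinds of weights: a fixed integrable weight has bounded total mass, and the block masses of a R\'enyi weight grow geometrically in $|j|$. A general weight does not lead to a normal limit, so a comparison of means and variances would not prove the theorem. We show instead that every $T_N(\nu)$ is asymptotically a multiple of $G_N^*$ plus independent noise, and that at some location the change shifts only the first part, by at most $\theta$.

Assumption \ref{as2} cannot be dropped for general errors. Take bounded i.i.d.\ errors with $P\{\eps_i=0\}=1-\alpha/2$, and let $T_N(\nu)=|U_1|^p+|U_{N-1}|^p$. On the event $\{\eps_1=\eps_N=0\}$, this statistic is $O_P(N^{-p/2})$ under $H_0$. On the same event it is at least $\rho^pN^{-p/2}$ under $P_{k,\rho}$, because $|Z(1)|+|Z(N-1)|\ge|X_1-X_N|$ and $n_k\le N/4$. Thus $c_N=(\rho_N/N)^{p/2}$ gives asymptotic level at most $\alpha$ and $\liminf\beta_N\ge1-\alpha$ whenever $\rho_N\to\infty$.

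One might accept a loss at some locations in return for a gain at others, or replace the CUSUM process by moving sums, multiscale contrasts or wavelet coefficients. The next result covers both options. An \emph{$L^p$ test} rejects when $\|\cA X\|_{L^p}$ exceeds a critical value, where $X=(X_1,\ldots,X_N)$ and $\cA$ is any nonrandom linear map from $\R^N$ into an $L^p$ space that vanishes on constant vectors. Fix $\beta\in(\alpha,1)$. A test \emph{detects the profile} $(\rho_1,\ldots,\rho_{N-1})\in[1,\infty)^{N-1}$ if its level is at most $\alpha$ and its power under $P_{k,\rho_k}$ is at least $\beta$ for every $k$. Put
$$
S(q)=\sum_{j:\,I_j\ne\emptyset}\;\max_{k\in I_j}\rho_k^{-2q}.
$$

\begin{theorem}\label{th3}
Let the errors be normal. There are $c,C>0$, depending only on $p$, $\alpha$ and $\beta$, such that the following hold for every $N\ge2$ and every profile.

\noindent
{\rm(i)} If a test $\{T_N(\nu)>c_N\}$ detects the profile, then $S(p)\le C$. If $S(p)\le c$, then some test of this form detects it.

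\noindent
{\rm(ii)} The same holds for the class of all $L^p$ tests, with $S(\max(p,2))$ in place of $S(p)$.
\end{theorem}

For example, weighted $L^p$ CUSUM tests can detect a fixed multiple of the profile $(\log(N/n_k))^\gamma$ for all $N$ if and only if $\gamma>1/(2p)$. A penalized supremum needs only the order $(\log\log(16N/n_k))^{1/2}$ (Verzelen et al., 2023). For constant profiles, part (ii) says that no linear transform improves the rate $(\log N)^{1/(2p)}$ if $p\ge2$, and that the best rate is $(\log N)^{1/4}$ if $p\le2$. In the latter case we also obtain the exact constant.

\begin{theorem}\label{th4}
Let $1\le p\le2$, let the errors be normal, and suppose that $\rho_N\ge1$ and $\rho_N^2/(\log N)^{1/2}\to h<\infty$. Every sequence of $L^p$ tests with asymptotic level at most $\alpha$ satisfies
$$
\limsup_{N\to\infty}\min_{k\in K_N}P_{k,\rho_N}\{\mbox{reject}\}\le\Phi(h/\sqrt2-z_\alpha).
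$$
The bound is attained by the test of Theorem \ref{th1} with exponent $2$, which is an $L^p$ test for each such $p$.
\end{theorem}

For $p>2$ we do not determine the best constant over all linear transforms.

\section{Proofs}

Constants $c,C>0$ may change from line to line. They depend only on $p$ and, where these occur, on $\zeta$, $\alpha$ and $\beta$. We write $\|\cdot\|_2$ and $\|\cdot\|_\op$ for the Hilbert--Schmidt and operator norms, and we put $q=\max(p,2)$, $f(x)=|x|^p$ and $f'(x)=p\,{\rm sign}(x)|x|^{p-1}$.

The vectors $v_k=n_k^{-1/2}(1\{i\le k\}-k/N)_{1\le i\le N}$ have unit length, $U_k=\la v_k,X\ra/\sigma$, and
$$
r_{kl}=\la v_k,v_l\ra=\exp(-|s_k-s_l|/2).
$$
Under $P_{k,\rho}$, the vector $EX/\sigma-\rho v_k$ is constant. For normal errors let $Y_i=\eps_i/\sigma$. Otherwise let $Y_i=N^{1/2}(B_N(i/N)-B_N((i-1)/N))+N^{-1/2}\cN$, with $\cN$ independent of $B_N$. In both cases $Y$ is standard normal in $\R^N$. With $\xi_l=\la v_l,Y\ra$ we have, under $P_{k,\rho}$,
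\begin{equation}\label{rep}
U_l=\xi_l+\rho r_{kl}+\eta_l,\qquad|\eta_l|\le\Lambda_Nn_l^{\zeta-1/2},\qquad\Lambda_N=O_P(1).
\end{equation}
Here $\eta_l$ does not depend on $(k,\rho)$, and it vanishes for normal errors.

For a finite measure $\nu$ on the unit sphere of $\R^N$, put
\begin{equation}\label{F}
F(x)=\int f(\la u,x\ra)\,\nu(du),\qquad M=\int uu^\top\nu(du).
\end{equation}
The function $F$ is even and convex, and $\nabla F(x)=\int f'(\la u,x\ra)u\,\nu(du)$ is a subgradient of it. If $(\cA x)(y)=\la\ell(y),x\ra$, then $\|\cA x\|_{L^p}^p$ has the form \eqref{F}: normalize $\ell(y)$ and absorb $|\ell(y)|^p$ into the measure. A coefficient vector $\nu$ is identified with the measure that has mass $\nu_k$ at $v_k$.

We collect some elementary estimates. We have $n_k\asymp Ne^{-|s_k|}$ and $\pi_k\asymp1/n_k$, and both $\pi_k$ and $s_{k+1}-s_k$ equal $n_k^{-1}+O(n_k^{-2})$. Hence $\sum_k\pi_k=2\log N+O(1)$, and the block sums of $\pi$ are bounded. The number of nonempty blocks is of order $\log N$, and $O(\log\log N)$ of them meet the complement of $K_N$. For a coefficient vector $\nu$ let
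$$
|\nu|=\sum_l\nu_l,\qquad e_k=\sum_l\nu_lr_{kl}^{1/2}.
$$
Since $r_{kl}\asymp e^{-|i-j|/2}$ for $k\in I_i$ and $l\in I_j$, the Cauchy--Schwarz and Young inequalities give
\begin{equation}\label{norms}
\begin{gathered}
|\nu|\le C(\log N)^{1/2}\|\nu\|,\qquad\sum_{l\notin K_N}\nu_l\le C(\log\log N)^{1/2}\|\nu\|,\\
\|M\|_2^2=\sum_{k,l}\nu_k\nu_lr_{kl}^2\asymp\|\nu\|^2\asymp\sum_k\nu_ke_k .
\end{gathered}
\end{equation}
If $\omega_k\ge0$ have bounded block sums, then for all $l$, all vectors $x$ and all matrices $A$,
\begin{equation}\label{bessel}
\begin{gathered}
\sum_k\omega_kr_{kl}^{1/2}\le C,\qquad\sum_k\omega_ke_k^2\le C\|\nu\|^2,\\
\sum_k\omega_k\la v_k,x\ra^2\le C|x|^2,\qquad\sum_k\omega_k(v_k^\top Av_k)^2\le C\|A\|_2^2 .
\end{gathered}
\end{equation}
The last two bounds follow from the first by Schur's test, applied to the Gram matrices $((\omega_k\omega_l)^{1/2}r_{kl}^m)$, $m=1,2$. Uniformly in $l\in K_N$, we have the Riemann sum limits
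\begin{equation}\label{riem}
\sum_k\pi_kr_{kl}^p\to\int e^{-p|s|/2}ds=\frac4p,\qquad\sum_k\pi_kR(r_{kl})\to\int R(e^{-|s|/2})\,ds=2a(p).
\end{equation}
By \eqref{bessel}, both sums are bounded over all $l$.

Mehler's formula shows that $R$ is a power series in $r^2$ with nonnegative coefficients, $R(0)=0$ and $R'(1)=Ef'(\cN)^2<\infty$. Therefore $|R(r)-R(r')|\le C|r^2-r'^2|$. Let $A$ be symmetric with spectrum in $[1/2,2]$. Then
\begin{equation}\label{var}
\var F(AY)=\iint|Au|^p|Au'|^pR\Big(\frac{\la Au,Au'\ra}{|Au||Au'|}\Big)\nu(du)\nu(du')\le C\|AMA\|_2^2\le C\|M\|_2^2 .
\end{equation}
If $\Pi$ is an orthogonal projection commuting with $A$, then the variance of $E[F(AY)|\Pi Y]$ is the same double integral with $\la\Pi Au,Au'\ra$ in the numerator. Subtracting the two and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{cond}
E\big(F(AY)-E[F(AY)|\Pi Y]\big)^2\le C\|\Pi^\perp M\Pi^\perp\|_2\|M\|_2 .
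\end{equation}
Finally, $g(m)=E|\cN+m|^p-b(p)$ is smooth, even and convex, with $g(0)=0$, $g''(0)=pb(p)$ and $g(m)\sim|m|^p$ at infinity. Thus
\begin{equation}\label{g}
g(m)\asymp m^2(1+|m|)^{p-2}.
\end{equation}

\begin{lemma}\label{le1}
Let $\nu$ be a coefficient vector, $\rho\ge1$ and $d_k=\rho^p\sum_l\nu_lr_{kl}^p$. Then
\begin{equation}\label{shift}
E|F(Y+\rho v_k)-F(Y)-d_k|\le C\rho^{p-1/2}e_k .
\end{equation}
Suppose also that $\|\nu\|\asymp1$, and that the errors are normal or Assumptions \ref{as1} and \ref{as2} hold. Then $T_N(\nu)=F(Y)+o_P(1)$ under $H_0$. Under $P_{k,\rho}$, for any sequences $k=k_N$ and $\rho=\rho_N\ge1$,
$$
T_N(\nu)=F(Y)+d_k+O_P(\rho^{p-1/2}e_k)+o_P(1).
$$
\end{lemma}

\begin{proof}
If $|x|\le|m|$, then $|f(x+m)-f(x)-f(m)|\le C|x||m|^{p-1}$. By symmetry, for all $x$ and $m$,
$$
|f(x+m)-f(x)-f(m)|\le C\big(|x|^{1/2}|m|^{p-1/2}+|m|^{1/2}|x|^{p-1/2}\big).
$$
For $x=\xi_l$ and $m=\rho r_{kl}$ the right side is at most $C\rho^{p-1/2}r_{kl}^{1/2}(1+|\xi_l|^p)$. This proves \eqref{shift}. By \eqref{rep}, the mean value theorem and $m^{p-1}\le1+m^{p-1/2}$,
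$$
|T_N(\nu)-F(Y+\rho v_k)|\le C(1+\Lambda_N)^p\Big(\sum_l\nu_ln_l^{\zeta-1/2}(1+|\xi_l|^{p-1})+\rho^{p-1/2}e_k\Big).
$$
The same bound holds under $H_0$ with $\rho=0$. It remains to see that $\sum_l\nu_ln_l^{\zeta-1/2}\to0$. For fixed $L$, the terms with $\min(l,N-l)\le L$ tend to $0$ by Assumption \ref{as2}. Summing a geometric series over the blocks, we bound the other terms by $C\|\nu\|L^{\zeta-1/2}$.
\end{proof}

Let $\kappa_N=(4a(p)\log N)^{-1/2}$ and $\tau(x)=\phi(x)^{-1}\int_x^\infty(f(y)-b(p))\phi(y)\,dy$. The function $\tau$ grows at most polynomially, and $x\tau(x)-\tau'(x)=f(x)-b(p)$. Put
$$
G_N=\kappa_N\sum_l\pi_l(f(\xi_l)-b(p)),\qquad J=\kappa_N\sum_l\pi_l\tau(\xi_l)v_l .
$$
We regard these as functions of $Y$. Gaussian integration by parts gives
\begin{equation}\label{ibp}
E[G_N\Psi(Y)]=E\la\nabla\Psi(Y),J\ra
\end{equation}
for locally Lipschitz $\Psi$ with polynomially bounded gradient. The next lemma uses the Stein--Malliavin method (cf.\ Nourdin and Peccati, 2012). Its use for proving asymptotic independence appears in Pimentel (2022).

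\begin{lemma}\label{le2}
{\rm(i)} If $\nu$ is a coefficient vector, then
$$
E\la\nabla F(Y),J\ra=\kappa_N\sum_{k,l}\nu_k\pi_lR(r_{kl}),\qquad\var\la\nabla F(Y),J\ra\le\frac{C\|\nu\|^2}{\log N}.
$$
{\rm(ii)} Let $F=F_N$ be of the form \eqref{F}, possibly with an exponent different from that in $G_N$, and let $\|M\|_2=O(1)$. Suppose that
\begin{equation}\label{stein}
E|\la\nabla F(Y),J\ra-\lambda_N|\to0\quad\mbox{for some bounded constants }\lambda_N .
\end{equation}
Put $V_N=F(Y)-EF(Y)-\lambda_NG_N$. Then $(G_N,V_N)$ is bounded in $L^2$. Each of its limits in distribution $(G,V)$ has independent components, and $G$ is standard normal.
\end{lemma}

\begin{proof}
The formula for the mean is \eqref{ibp}. We have
$$
\la\nabla F(Y),J\ra=\kappa_N\sum_{k,l}\nu_k\pi_lr_{kl}f'(\xi_k)\tau(\xi_l).
$$
The $\xi_k$ form a Gaussian Markov chain. By Mehler's formula, the correlation between a function of $(\xi_i)_{i\le k}$ and a function of $(\xi_i)_{i\ge l}$, $k<l$, is at most $r_{kl}$ in absolute value. If $d=|s_k-s_{k'}|-|s_k-s_l|-|s_{k'}-s_{l'}|$ is positive, then $\{s_k,s_l\}$ and $\{s_{k'},s_{l'}\}$ are separated by a gap of length at least $d$. Hence
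$$
|\cov(f'(\xi_k)\tau(\xi_l),f'(\xi_{k'})\tau(\xi_{l'}))|\le C\min(1,e^{-d/2})\le Ce^{-d/4}=C\Big(\frac{r_{kk'}}{r_{kl}r_{k'l'}}\Big)^{1/2}.
$$
Summing over $l$ and $l'$ with \eqref{bessel}, we bound the variance by $C\kappa_N^2\sum_k\nu_ke_k$. Now \eqref{norms} gives (i).

By \eqref{riem}, $EG_N^2\to1$. Part (i) with $\nu=\kappa_N\pi$ therefore shows that $\la\nabla G_N,J\ra\to1$ in $L^2$, and so $\la\nabla V_N,J\ra\to0$ in $L^1$. The $L^2$ bound for $V_N$ follows from \eqref{var}. For $\Psi=\exp(isG_N+itV_N)$, identity \eqref{ibp} yields $E[G_N\Psi]=isE\Psi+o(1)$. By uniform integrability, the characteristic function $\chi$ of $(G,V)$ satisfies $\partial_s\chi=-s\chi$. Thus $\chi(s,t)=e^{-s^2/2}\chi(0,t)$.
\end{proof}

\medskip\noindent
{\it Proof of Theorem \ref{th1}.}
Apply Lemma \ref{le1} to $\nu=\kappa_N\pi$. By \eqref{bessel} and \eqref{size}, $\rho_N^{p-1/2}e_k\le C\rho_N^{p-1/2}\kappa_N\to0$. By \eqref{riem}, $d_{k_N}=\kappa_N\rho_N^p(4/p+o(1))\to\theta$. Since $\sum_k\pi_k=2\log N+O(1)$, we get $G_N^*=G_N+\theta+o_P(1)$ under $P_{k_N,\rho_N}$, and $G_N^*=G_N+o_P(1)$ under $H_0$. Lemma \ref{le2}(ii) with $F=0$ shows that $G_N\stackrel{\cD}{\to}\cN$.
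\qed

\medskip
The lower bounds require anti-concentration on the scale $\|M\|_2$, uniformly in $\nu$ and $N$. G\"otze et al.\ (2019) have sharper bounds for $p=2$, and Giessing and Fan (2020) have related ones for $\ell_p$ norms. We prove the version that we need by the classical device of moving the Gaussian measure along a family of maps (cf.\ Davydov et al., 1998).

\begin{lemma}\label{le3}
For every $\varepsilon>0$ there is $\delta=\delta(p,\varepsilon)>0$ such that
$$
\sup_xP\{x\le F(Y)\le x+\delta\}\le\varepsilon
$$
for all $F$ of the form \eqref{F} with $\|M\|_2=1$.
\end{lemma}

\begin{proof}
Let $\varepsilon<1$. We first find $\delta_0,\gamma>0$, depending only on $p$ and $\varepsilon$, and a symmetric matrix $0\le\Gamma\le I/2$ with $\|\Gamma\|_2\le1/\gamma$, such that $\Delta=F(Y)-F(Y-\Gamma Y)$ satisfies
\begin{equation}\label{drop}
P\{\Delta<\delta_0\}\le\varepsilon/2 .
\end{equation}
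For $\gamma<1/16$, let $\Pi$ be the spectral projection of $M$ for the eigenvalues above $\gamma$. Its rank is at most $\gamma^{-2}$.

Suppose first that $\|\Pi^\perp M\|_2^2\ge\gamma^{1/2}$, and take $\Gamma=\Pi^\perp M/(2\gamma)$. For unit vectors $u$ we have $|u-\Gamma u|^p\le|u-\Gamma u|\le1-u^\top\Gamma u/2$. Therefore
$$
E\Delta=b(p)\int(1-|u-\Gamma u|^p)\,\nu(du)\ge\frac{b(p)}2\tr(\Gamma M)\ge\frac{b(p)}4\gamma^{-1/2}.
$$
Since $\var\Delta\le C$ by \eqref{var}, we get $P\{\Delta<1\}\le C\gamma$ for small $\gamma$.

Suppose next that $\|\Pi^\perp M\|_2^2<\gamma^{1/2}$, and take $\Gamma=\Pi/2$. Then $\tr(\Pi M)\ge\|\Pi M\|_2\ge1/2$. By \eqref{cond}, $\bar\Delta=E[\Delta|\Pi Y]$ satisfies $E(\Delta-\bar\Delta)^2\le C\gamma^{1/4}$. Write $a_u=|\Pi u|$, $b_u=|\Pi^\perp u|$ and $\la u,\Pi Y\ra=a_u\cN_u$ with $\cN_u$ standard normal, and let $f_u(x)=E|x+b_u\cN|^p$. The function $f_u$ is even and convex, so
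$$
\bar\Delta=\int\big(f_u(a_u\cN_u)-f_u(a_u\cN_u/2)\big)\nu(du)\ge\frac12\int\big(f_u(a_u\cN_u)-f_u(0)\big)\nu(du),
$$
and the last integrand is nonnegative. Let $z=\varepsilon/8$. If $|\cN_u|\ge z$, then by \eqref{g} and scaling this integrand is at least
$$
f_u(a_uz)-f_u(0)\ge c\,a_u^2z^2(a_uz+b_u)^{p-2}\ge c\,a_u^2z^q,
$$
where we used $z\le a_uz+b_u\le2$. Now $P\{|\cN_u|<z\}\le z$. By Markov's inequality, with probability at least $1-2z$ the set $\{u:|\cN_u|\ge z\}$ carries at least half of $\int a_u^2\,\nu(du)=\tr(\Pi M)$. On this event $\bar\Delta\ge2\delta_0$, where $\delta_0=cz^q\le1$. Hence $P\{\Delta<\delta_0\}\le\varepsilon/4+C\gamma^{1/4}\delta_0^{-2}$. A sufficiently small $\gamma$ gives \eqref{drop} in both cases.

By convexity, $F(Y+t\Gamma Y)\ge F(Y)+t\Delta$ for $t>0$. The relative entropy of the law of $Y+t\Gamma Y$ with respect to that of $Y$ is at most $t^2\|\Gamma\|_2^2$. By Pinsker's inequality, their total variation distance is at most $t/\gamma$. Thus
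$$
P\{F(Y)\ge x\}\le P\{F(Y+t\Gamma Y)\ge x+t\delta_0\}+\frac\varepsilon2\le P\{F(Y)\ge x+t\delta_0\}+\frac t\gamma+\frac\varepsilon2 .
$$
Take $t=\varepsilon\gamma/2$ and $\delta=t\delta_0/2$.
\end{proof}

\begin{lemma}\label{le4}
In the setting of Lemma \ref{le2}(ii), let $\|M\|_2=1$ and $\theta\ge0$. Suppose that
$$
T_N^0=F(Y)+o_P(1),\qquad T_N^1\le F(Y)+\theta\lambda_N+o_P(1),
$$
and $\limsup P\{T_N^0>c_N\}\le\alpha$. Then $\limsup P\{T_N^1>c_N\}\le\Phi(\theta-z_\alpha)$. If $\theta>0$ and $P\{T_N^1>c_N\}$ converges to this bound, then $\liminf\lambda_N>0$ and $V_N=o_P(1)$.
\end{lemma}

\begin{proof}
Every subsequence has a further subsequence along which $\lambda_N\to\lambda$, $c_N-EF(Y)\to x\in[-\infty,\infty]$ and $(G_N,V_N)\stackrel{\cD}{\to}(G,V)$. By Lemma \ref{le3}, $\lambda G+V$ has no atoms. Consequently $P\{\lambda G+V>x\}\le\alpha$, and along the subsequence
$$
\limsup P\{T_N^1>c_N\}\le P\{\lambda(G+\theta)+V>x\}.
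$$
The right side is the power of a level $\alpha$ test of the law of $(G,V)$ against that of $(G+\theta,V)$. Since $G$ is standard normal and independent of $V$, the Neyman--Pearson lemma bounds it by $\Phi(\theta-z_\alpha)$. For $\theta>0$, equality forces $\{\lambda G+V>x\}=\{G>z_\alpha\}$ almost surely. By independence, this means that $\lambda>0$ and $V=x-\lambda z_\alpha$ almost surely. As $V_N$ is centered and bounded in $L^2$, it follows that $V=0$.
\end{proof}

For numbers $x_k$, write $\av x_k=\sum_{k\in K_N}\pi_kx_k/\sum_{k\in K_N}\pi_k$. The denominator is $(2+o(1))\log N$. We use the following selection rule: if $d_k,x_k\ge0$, $\av d_k=O(1)$ and $\av x_k\to0$, then there are $k_N\in K_N$ with
\begin{equation}\label{select}
d_{k_N}\le\av d_k+o(1)\quad\mbox{and}\quad x_{k_N}\to0 .
\end{equation}
Indeed, choose $0<\varepsilon_N\to0$ with $\av x_k\le\varepsilon_N^2$, and minimize $d_k+x_k/\varepsilon_N$ over $K_N$.

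\medskip\noindent
{\it Proof of Theorem \ref{th2}.}
Rescale $\nu$ and $c_N$ so that $\|M\|_2=1$. Then $\|\nu\|\asymp1$. By Lemma \ref{le2}(i), \eqref{norms} and \eqref{riem}, condition \eqref{stein} holds with
$$
\lambda_N=\Big(\frac{a(p)}{\log N}\Big)^{1/2}|\nu| .
$$
Let $d_k$ be as in Lemma \ref{le1}, with $\rho=\rho_N$. Under \eqref{size}, interchanging the sums and using \eqref{norms}--\eqref{riem} gives
$$
\av d_k\le\frac{\rho_N^p\big(4|\nu|/p+o((\log N)^{1/2})\big)}{(2+o(1))\log N}=\theta\lambda_N+o(1)
$$
and
$$
\av(\rho_N^{p-1/2}e_k)\le\frac{C\rho_N^{p-1/2}|\nu|}{\log N}\to0 .
$$
By \eqref{select} and Lemma \ref{le1}, there are $k_N\in K_N$ such that $T_N(\nu)\le F(Y)+\theta\lambda_N+o_P(1)$ under $P_{k_N,\rho_N}$. Under $H_0$ we have $T_N(\nu)=F(Y)+o_P(1)$. Lemma \ref{le4} proves (i).

In the situation of (ii), the power at $k_N$ is at least $\beta_N$, so it also converges to the bound. Lemma \ref{le4} then gives $(F(Y)-b(p)|\nu|)/\lambda_N-G_N=o_P(1)$. Since $G_N^*=G_N+o_P(1)$ under $H_0$, this is (ii).

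In the situation of (iii), both averages above are $O(\rho_N^p/\log N)=o(1)$. Hence Lemma \ref{le4} applies with $\theta=0$.
\qed

\medskip
For general linear transforms we need one more variance bound.

\begin{lemma}\label{le5}
If $\psi_u(x)$ is jointly measurable and $\int E\psi_u(\cN)^2\,\nu(du)<\infty$, then
$$
\var\int\psi_u(\la u,Y\ra)\,\nu(du)\le\|M\|_\op\int\var\psi_u(\cN)\,\nu(du).
$$
\end{lemma}

\begin{proof}
Let $\psi_{u,n}$ be the coefficients of $\psi_u$ in the orthonormal Hermite basis. By Mehler's formula, the left side equals $\sum_{n\ge1}|\int\psi_{u,n}u^{\otimes n}\nu(du)|^2$. View a unit tensor $A$ of order $n$ as an $N^{n-1}\times N$ matrix. Then
$$
\int\la A,u^{\otimes n}\ra^2\nu(du)\le\int|Au|^2\nu(du)=\tr(AMA^\top)\le\|M\|_\op .
$$
By duality and the Cauchy--Schwarz inequality, the $n$th term is at most $\|M\|_\op\int\psi_{u,n}^2\,\nu(du)$.
\end{proof}

Put $m_u=\rho\la u,v_k\ra$ and $\psi(x,m)=f(x+m)-f(x)-mf'(x)\ge0$, so that $E\psi(\cN,m)=g(m)$. Then
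\begin{equation}\label{D}
D_k=F(Y+\rho v_k)-F(Y)=\rho\la\nabla F(Y),v_k\ra+\int\psi(\la u,Y\ra,m_u)\,\nu(du).
\end{equation}

\medskip\noindent
{\it Proof of Theorem \ref{th3}.}
In each nonempty block $I_j$ choose a point $k_j$ that minimizes $\rho_k$.

We begin with necessity. A test that detects the profile can be written as $\{F(X/\sigma)>x\}$ with $\|M\|_2=1$. Take $\delta$ from Lemma \ref{le3} with $\varepsilon=(\beta-\alpha)/2$, and define $D_k$ with $\rho=\rho_k$. Then
$$
\beta-\alpha\le P\{x-\delta\le F(Y)\le x\}+P\{D_k>\delta\},
$$
so $E|D_k|\ge c$ for every $k$. In case (i), \eqref{shift} and $d_k\le\rho_k^pe_k$ give $E|D_k|\le C\rho_k^pe_k$. By \eqref{bessel}, $S(p)\le C\sum_je_{k_j}^2\le C$. In case (ii), we apply Lemma \ref{le5} to the first term of \eqref{D}, which is centered, and \eqref{g} to the second, which is nonnegative. Since $\rho_k\ge1$, this gives
$$
E|D_k|\le C(\rho_k^2v_k^\top Mv_k)^{1/2}+C\rho_k^qv_k^\top Mv_k .
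$$
Hence $\rho_k^qv_k^\top Mv_k\ge c$. By \eqref{bessel}, $S(q)\le C\sum_j(v_{k_j}^\top Mv_{k_j})^2\le C$.

For sufficiency in (i), put $\nu_{k_j}=\rho_{k_j}^{-p}$ and set all other coefficients to zero, so that $\|\nu\|^2=S(p)$. Reject when $T_N(\nu)>b(p)|\nu|+2^{-p-1}$. By \eqref{var} and Chebyshev's inequality, the level is at most $CS(p)$. Now let a change of size $\rho_k$ occur at $k\in I_j$, and write $T_N(\nu)=\nu_{k_j}|U_{k_j}|^p+T'$. Since $r_{kk_j}\ge e^{-1/2}>0.6$, the first term is at least $2^{-p}$ unless $|\xi_{k_j}|>\rho_{k_j}/10$. That event has probability at most $100S(p)^{1/p}$. The sum $T'$ is an even convex function of the data, so by the theorem of Anderson (1955) it is stochastically at least as large as under $H_0$. Therefore
$$
T'\ge b(p)|\nu|-b(p)S(p)^{1/2}-2^{-p-2}
$$
with probability at least $1-CS(p)$. If $S(p)$ is small enough, the level is at most $\alpha$ and the power is at least $\beta$.

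This also gives sufficiency in (ii) for $p\ge2$. For $p<2$, use the test just constructed for exponent $2$. It is an $L^p$ test, because $(x^\top Mx)^{p/2}=E|\la M^{1/2}Y,x\ra|^p/b(p)$.
\qed

\medskip\noindent
{\it Proof of Theorem \ref{th4}.}
Attainment follows from Theorem \ref{th1}, from $a(2)=2$, and from the last identity of the preceding proof. For the bound we may assume that $\|M\|_2=1$, since $\cA=0$ gives a constant test. In this proof $F$ has exponent $p$, while $\pi$, $G_N$ and $J$ are those of exponent $2$. Then $\tau(x)=x$ and $J=QY$, where
$$
Q=(8\log N)^{-1/2}\sum_k\pi_kv_kv_k^\top .
$$
By \eqref{norms} and \eqref{bessel}, $\|Q\|_2=O(1)$ and $\|Q\|_\op=O((\log N)^{-1/2})$.

We first verify \eqref{stein} with $\lambda_N=pb(p)\tr(QM)=O(1)$. Let $t=(\log N)^{1/4}$. By convexity,
$$
\frac{F(Y)-F(Y-tQY)}t\le\la\nabla F(Y),QY\ra\le\frac{F(Y+tQY)-F(Y)}t .
$$
Both outer terms have variance $O(t^{-2})$ by \eqref{var}. Since $|Qu|^2\le\|Q\|_\op u^\top Qu$, we have $|u\pm tQu|^p-1=\pm(1+o(1))\,p\,t\,u^\top Qu$ uniformly over unit vectors $u$. So both outer terms have mean $\lambda_N+o(1)$, and \eqref{stein} follows.

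Next we bound the mean of $D_k$ in \eqref{D}, with $\rho=\rho_N$. For $p<2$, the function $|x|^p$ is a positive multiple of $\int_0^\infty(1-\cos sx)s^{-1-p}ds$. Hence $g(m)$ is the same multiple of $\int_0^\infty(1-\cos sm)e^{-s^2/2}s^{-1-p}ds$, and
$$
g(m)\le g''(0)m^2/2=pb(p)m^2/2 .
$$
This also holds for $p=2$. Let $y_k=\rho_N^2v_k^\top Mv_k=\int m_u^2\,\nu(du)$ and $d_k=pb(p)y_k/2$. Then $ED_k\le d_k$, and
\begin{equation}\label{avd}
\av d_k\le\frac{\rho_N^2(8\log N)^{1/2}}{(4+o(1))\log N}\,\lambda_N=\frac h{\sqrt2}\lambda_N+o(1).
\end{equation}
By \eqref{bessel}, we also have $\av y_k^2\le C\rho_N^4/\log N=O(1)$.

It remains to show that $\av\var D_k\to0$. As $f'$ is odd, Mehler's formula gives
$$
E|\nabla F(Y)|^2\le C\iint\la u,u'\ra^2\nu(du)\nu(du')=C .
$$
By \eqref{bessel}, the first term of \eqref{D} therefore has average variance $O(\rho_N^2/\log N)=o(1)$. For the second term, note that
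$$
\psi(x,m)=m\int_0^1(f'(x+sm)-f'(x))\,ds .
$$
Since $p\le2$, we have $|f'(x+y)-f'(y)|\le C(1+|x|)$ for all $x,y$. It follows that $\var\psi(\cN,m)\le Cm^2$ for all $m$. By dominated convergence, $\var\psi(\cN,m)\le\omega(\varepsilon)m^2$ for $|m|\le\varepsilon$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Split $\nu$ according to whether $|m_u|\le\varepsilon$, and apply Lemma \ref{le5} to each part. The variance of the second term is then at most
$$
2\omega(\varepsilon)y_k+C\|M_k\|_\op\,y_k,\qquad M_k=\int_{|m_u|>\varepsilon}uu^\top\nu(du).
$$
For each $u$, \eqref{bessel} gives $\sum_k\pi_k1\{\rho_N|\la u,v_k\ra|>\varepsilon\}\le C\rho_N^2/\varepsilon^2$. Consequently
$$
\av\|M_k\|_\op^2\le\av\iint1\{\rho_N|\la u,v_k\ra|>\varepsilon\}\la u,u'\ra^2\nu(du)\nu(du')\le\frac{C\rho_N^2}{\varepsilon^2\log N}\to0 .
$$
We use the Cauchy--Schwarz inequality with $\av y_k^2=O(1)$, and let first $N\to\infty$ and then $\varepsilon\to0$. This gives $\av\var D_k\to0$.

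By \eqref{select} and \eqref{avd}, there are $k_N\in K_N$ with $D_{k_N}\le h\lambda_N/\sqrt2+o_P(1)$. Lemma \ref{le4} with $\theta=h/\sqrt2$ completes the proof.
\qed

\end{document}
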